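# Near-Global Algebraic Connectivity Maximization in Large, Well-Separated Robotic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ robots in $\mathbb R^3$ that must stay more than $a$ apart and communicate up to a range $r$. Simonetto, Keviczky and Babuška proposed a distributed scheme that remains feasible and does not decrease a linearized algebraic connectivity, with no bound on the value reached. We show that the true algebraic connectivity can be driven to $1-\varepsilon$ times its global maximum, feasibly and without ever decreasing, if $N\ge C(r/a)^3$ and the robots start at rest, connected, and at least $Ca$ apart. The constant $C$ depends only on $\varepsilon$ and the weight profile. This motion is planned from all initial positions. If the initial distances are at least $Ca(\log N)^{1/3}$, a non-iterative algorithm with one-hop messages, shared parameters and shared randomness reaches the same value with high probability. It takes time linear in the radius of the formation, and no distance ever exceeds its initial value. Two broadcast scalars per step make it monotone, at a cost in time. Without initial clearance, monotone motions with short steps can remain a factor of order $N^{4/3}$ below the optimum.

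## 1. Introduction

The speed at which a robotic network reaches agreement is governed by the algebraic connectivity $\lambda_2$ of its communication graph. Mobile robots can raise $\lambda_2$ by approaching one another, but they must avoid collisions, and finding the best formation is a non-convex problem.

Kim and Mesbahi [1] treat this problem by a sequence of semidefinite programs, and De Gennaro and Jadbabaie [2] by distributed supergradients. Our starting point is the non-iterative distributed scheme of Simonetto, Keviczky and Babuška [3]. Their main result [3, Theorems 4 and 5] states that the scheme is persistently feasible and that the *linearized* algebraic connectivity does not decrease. Other methods estimate the Fiedler vector or a proxy on-line [4, 5], or enforce a lower bound on $\lambda_2$ with matrix barrier functions [6]. To our knowledge, none of these works compares the value reached with the global optimum. Work on connected reconfiguration [7] and near-gathering [8] bounds the travel time, but does not control $\lambda_2$ along the way.

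Our first contribution (Theorem 1) obtains feasibility and monotonicity for the *true* $\lambda_2$, and adds that the final value is at least $1-\varepsilon$ times the global optimum. It applies to large networks whose initial distances exceed the safety distance by a constant factor. The agents learn all initial positions once and then follow a common plan.

Our second contribution (Theorem 2) is a randomized distributed algorithm with the same final value, for initial distances larger by a further factor $(\log N)^{1/3}$. As in [3], agents solve small local problems and do not iterate. Each problem is an assignment among $O(\log N)$ one-hop neighbors. The Laplacian always dominates the initial one, and the running time is optimal in order for the worst initial formation. Monotonicity at every step requires two broadcast scalars and more time.

Finally, we show that some initial clearance is necessary (Proposition 2). No comparable guarantee is possible from every feasible state, even for a centralized controller.

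Several of our tools are borrowed. The optimal value is found with Weinberger's test functions [9], Hales's packing theorem [10] and Ponce's inequality [11]. We pass from graphs to the continuum as in [12]. Theorem 1 uses a lattice version of the projection onto a density constraint known from crowd models [13]. Collision avoidance by least-squares assignment is due to Turpin, Michael and Kumar [14]. Compacting a point set by a Lipschitz map is the subject of Feige's question [15, 16].

Section 2 gives the model and Section 3 the optimal value. Section 4 contains the centralized solution, and Sections 5 and 6 the distributed one. Section 7 concerns the clearance, and Section 8 concludes. Two longer proofs are in the appendices.

## 2. Problem Formulation

We write $|\cdot|$ for Euclidean norm and for volume, and $B(p,t)$ for a closed ball. For $f\in\mathbb R^N$ let $\operatorname{Var}f=\min_{t}\sum_i(f_i-t)^2$. Constants $c,C>0$ may change from line to line. They depend at most on the number $\theta$ below, unless stated otherwise.

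Agent $i$ has position $x_i\in\mathbb R^3$. In the notation of [3], the safety distance is $a=\sqrt{\rho_1}$ and the range is $r=\sqrt{\rho_2}$. Agents closer than $r$ are neighbors. The Laplacian $L(x)$ has weights $w_{ij}=\varphi(|x_i-x_j|/r)$, and
$$\lambda_2(x)=\min_{\operatorname{Var}f=1}\ \sum_{i<j}w_{ij}(f_i-f_j)^2. \tag{1}$$

**Assumption 1.** The function $\varphi:[0,\infty)\to[0,1]$ is continuous, non-increasing and zero on $[1,\infty)$. Moreover, $\varphi(\theta)\ge\theta$ for a fixed $\theta\in(0,1)$.

**Definition 1.** A configuration is *feasible* if all pairwise distances exceed $a$ and $\lambda_2(x)>0$. The global optimum $\lambda^*$ is the supremum of $\lambda_2$ over feasible configurations.

The dynamics are those of [3]:
$$x_i(\tau+1)=x_i(\tau)+A_{1i}v_i(\tau),\qquad v_i(\tau+1)=A_{2i}v_i(\tau)+b_{1i}u_i(\tau),\qquad u_i(\tau)\in\mathcal U_i .$$
One *step* $k\to k+1$ consists of two samples $\tau$.

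**Assumption 2.** Each $A_{1i}$ is invertible, $b_{1i}\ne0$, and $0$ is interior to $\mathcal U_i$.

**Assumption 3.** The agents start at rest in a feasible configuration $x(0)$.

Put $\gamma_0=\lambda_2(x(0))$, and let $d_0<r$ be the smallest initial distance.

From rest, the inputs $b_{1i}^{-1}A_{1i}^{-1}\delta$ and $-b_{1i}^{-1}A_{2i}A_{1i}^{-1}\delta$ move agent $i$ by $\delta$ in one step and leave it at rest. Its position at the intermediate sample is unchanged. Fix $s\in(0,a]$ such that these inputs are admissible whenever $|\delta|\le s$.

A *path* is a curve of configurations on which every agent has speed at most one. A path of duration $T$ can thus be followed in $\lceil T/s\rceil$ steps, with all sampled positions on it. Persistent feasibility therefore follows once we construct a path of feasible configurations.

We use three elementary facts.

- **(F1)** If no distance in $x'$ exceeds the corresponding distance in $x$, then $L(x')\succeq L(x)$.
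- **(F2)** A graph with weights at most one has $\lambda_2\le1+\text{minimum degree}$. To see this, test (1) with the indicator of a vertex.
- **(F3)** If all distances are at least $d\le r$, every degree is at most $C(r/d)^3$. Testing (1) with the coordinates gives $\lambda_2(x)\sum_i|x_i-\bar x|^2\le CNr^5/d^3$, where $\bar x$ is the centroid.

The next lemma converts a lower bound along a path into monotonicity.

**Lemma 1.** *Let $x(t)$, $0\le t\le T$, be a feasible path with $\lambda_2(x(t))\ge\gamma_0$ and $|x_i(t)|\le D'$. There is a feasible path from $x(0)$ to $x(T)$ along which $\lambda_2$ is non-decreasing. It consists of configurations $\sigma x(t)$ with $\sigma\ge1$ and has duration $O(rD'(T+a)/a^2)$.*

*Proof.* By (F1), $\lambda_2(\sigma x(t))$ is non-increasing in $\sigma$. It is continuous and vanishes at $\sigma=r/a$. Let $\sigma(t)\in[1,r/a]$ be the largest $\sigma$ at which it equals $\gamma_0$.

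The logarithm of each distance in $x(t)$ is $(2/a)$-Lipschitz in $t$. Hence (F1) gives $\sigma(t')\ge e^{-2|t-t'|/a}\sigma(t)$, so $\log\sigma$ is $(2/a)$-Lipschitz too.

Dilate $x(0)$ to $\sigma(0)x(0)$, follow $\sigma(t)x(t)$, and contract to $x(T)$. Then $\lambda_2$ equals $\gamma_0$ on the first two parts and is non-decreasing on the third. Speeds on the middle part are at most $(r/a)(1+2D'/a)$, and the other parts have length at most $rD'/a$. Rescaling time gives the claim. $\square$

## 3. The Optimal Value

Let $\mathbb F$ be the face-centered cubic lattice, consisting of the points of $\mathbb Z^3$ with even coordinate sum. Its minimum distance is $\sqrt2$ and its covering radius is $1$. Scaled to minimum distance $a$, it has $\varrho=\sqrt2/a^3$ points per unit volume. Let $\mu$ be the first nonzero Neumann eigenvalue of the unit ball, and define
$$R=\Big(\frac{3N}{4\pi\varrho}\Big)^{1/3},\qquad m_\varphi=\int_{\mathbb R^3}\varphi(|z|)|z|^2dz,\qquad \Lambda=\frac{\mu\,m_\varphi\,\varrho\,r^5}{6R^2}.$$
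Assumption 1 gives $m_\varphi\ge c$, so $\Lambda$ has order $(r/a)^5N^{-2/3}$.

**Definition 2.** A configuration is *$\eta$-packed* if some ball has a measurable partition $P_1,\dots,P_N$ with $P_i\subset B(x_i,\eta r)$ and $1-\eta\le\varrho|P_i|\le1+\eta$.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there are $\eta,C>0$, depending on $\varepsilon$ and $\theta$, with the following property. If $r\ge Ca$ and $N\ge C(r/a)^3$, then $\lambda^*\le(1+\varepsilon/2)\Lambda$, and every $\eta$-packed configuration satisfies*
$$\lambda_2(x)\ge(1-\varepsilon/2)\Lambda\ge(1-\varepsilon)\lambda^*.$$

*Proof.* See Appendix A. $\square$

To verify Definition 2, we use the map $\Psi$ of [17] from $[-\frac12,\frac12]^3$ onto the ball of volume one centered at the origin. It is bi-Lipschitz, volume-preserving and piecewise smooth.

## 4. Centralized Solution

We shrink a virtual copy of the formation to a point, ignoring collisions. The real agents occupy distinct lattice sites as close as possible to the virtual ones.

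In this section and Appendix B, the unit of length is $d_0/4$. Let $\mathcal G_0$ be the initial graph. Since $\sum_i|x_i(0)-\bar x(0)|^2\ge cN^{5/3}$, facts (F2) and (F3) give
$$\deg_i\le Cr^3,\qquad \gamma_0\le1+\min_i\deg_i,\qquad \gamma_0\le Cr^5N^{-2/3}. \tag{2}$$

Call $y\in(\mathbb R^3)^N$ *admissible* if $|y_i-y_j|\le2r$ on every edge of $\mathcal G_0$. A *placement* of $y$ is a choice of distinct sites $z_i\in\mathbb F$ minimizing $\sum_i|z_i-y_i|^2$. For a finite set $Z$, let $\Gamma_b(Z)$ be the algebraic connectivity of the unweighted graph joining its points at distance at most $b$.

**Lemma 2.** *There are absolute constants $c,K_0$ such that, if $K\ge K_0$, $N\ge K\gamma_0$ and $b=Kr$, every placement $Z$ of an admissible $y$ satisfies $\Gamma_{2b}(Z)\ge cK\gamma_0$.*

*Proof.* See Appendix B. $\square$

The bound does not depend on how far the placement displaces the agents. Its factor $K$ will pay for all constant losses, including the one in the next lemma.

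**Lemma 3.** *Let $b\ge1$ and $N\ge3$. Let $Z,Z'\subset\mathbb F$ have $N$ points, differ in one site, and satisfy $\Gamma_{2b}\ge\Gamma>0$. Moving one agent along a route of length $O(Nb)$ turns $Z$ into $Z'$, with all distances at least $1/2$ and $\Gamma_{9b}\ge\Gamma/10$ throughout.*

*Proof.* Write $Z=Z^\circ\cup\{p\}$ and $Z'=Z^\circ\cup\{p'\}$. Both graphs are connected, so $p$ and $p'$ are joined in $Z\cup Z'$ by at most $N$ hops of length at most $2b$. Let $o=(\frac12,\frac12,\frac12)$. Move from $p$ to $p+o$, follow the shifted hops by shortest routes on the grid lines of $\mathbb Z^3+o$, and move from $p'+o$ to $p'$. The distance to $Z^\circ$ stays between $1/2$ and $5b$.

Given $f$ on $Z^\circ$, extend it to $p$ by the mean over the $2b$-neighbors of $p$. The energy of the edges at $p$ is at most the sum of squared differences among these neighbors, which are within $4b$ of one another. Hence $\Gamma_{4b}(Z^\circ)\ge\Gamma/2$.

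By (F2), the moving agent $*$ is then within $9b$ of a set $J\subset Z^\circ$ of at least $\max(1,\Gamma/2)$ agents. Take $f$ with mean zero on $Z^\circ$, and let $E$ be its energy in the $9b$-graph. Averaging $f_*^2\le2(f_*-f_j)^2+2f_j^2$ over $J$ yields
$$\operatorname{Var}f\le 4E/\Gamma+3\sum_{Z^\circ}f_j^2\le10E/\Gamma.\qquad\square$$

**Theorem 1** (Monotone near-global maximization). *Let Assumptions 1–3 hold and $\varepsilon\in(0,1)$. There is $C=C(\varepsilon,\theta)$ such that, if*
$$d_0\ge Ca\qquad\text{and}\qquad N\ge C(r/a)^3,$$
*then there are admissible inputs for which every configuration is feasible, $\lambda_2(x(k+1))\ge\lambda_2(x(k))$ for all $k$, and*
$$\lambda_2(x(k))\ge(1-\varepsilon)\lambda^*$$
*after $O(N^4r^3/(a^2s))$ steps.*

*Proof.* Fix a large $K=K(\theta)$ and put $b=Kr$. By (2), $N\ge K\gamma_0$ if $C$ is large.

*Step 1: virtual motion.* Put the origin at agent 1, so that $|x_i(0)|\le Nr$. Set $y_i=t_ix_i(0)$. Lower the $t_i$ from $1$ to $0$ in decrements of $1/N$, one agent at a time in cyclic order. There are $N^2$ changes, and every intermediate $y$ is admissible.

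Let $y,y'$ differ only at agent $i$, with placements $z,z'$. The symmetric difference of these two matchings consists of cycles and of paths whose ends are sites. On a component not containing $i$, the costs for $y$ and $y'$ coincide. Optimality of $z$ then lets us replace $z'$ by $z$ on that component. Thus consecutive placements can be chosen so that their occupied sets differ in at most one site.

*Step 2: the plan.* Move each agent straight to a nearest site. It travels at most $1$, the distances stay at least $2$, and the result is a placement of $x(0)$. Then pass through the occupied sets of Step 1 using Lemma 3. Labels do not affect $\Gamma_{9b}$. By Lemma 2, the entire plan has distances at least $1/2$ and $\Gamma_{9b}\ge cK\gamma_0/10$.

*Step 3: the real motion.* Contract $x(0)$ by the factor $\theta/(9K)$ and execute the plan at this scale. All distances are at least $\theta d_0/(72K)>a$. During the contraction, $\lambda_2\ge\gamma_0$ by (F1). Afterwards, pairs within $9b$ in the plan have weight at least $\theta$. Hence
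$$\lambda_2\ge\theta cK\gamma_0/10\ge\gamma_0$$
by the choice of $K$. The plan ends on $N$ sites nearest to the origin. For a small $\eta$, contract once more, to minimum distance $(1+\eta)a$.

*Step 4: the final value.* Take the smallest ball about the origin that contains the agents. All sites in its interior are occupied. Using $\Psi$, divide it into images of equal cubes with side of order $\eta r$, each image having diameter at most $\eta r$.

If $a\le\eta^2r$, the $2a$-neighborhood of the boundary of a piece $P$ has volume $O(\eta)|P|$. Thus $P$ contains $(1+O(\eta))\varrho|P|$ agents. Dividing each piece equally among its agents shows that the configuration is $O(\eta)$-packed, and Proposition 1 applies.

The path has duration $O(N^3r)$ and stays within $O(Nr)$ of the origin. Lemma 1 makes it monotone and gives the step count. $\square$

**Remark 1.** No base station is required. The agents can relay the initial positions for $N-1$ rounds and then compute the same plan. The computation is nevertheless global, and the agents change sites one at a time. The next two sections address both drawbacks.

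## 5. Distributed Solution

We return to the original units. The agents share a clock, a coordinate frame, the design parameters, the number $N$, a bound $D\ge\max_i|x_i(0)|$, and a table of random vectors independent of $x(0)$. Each agent computes a reference path from these data and its own initial position. The reference paths may cross, and local assignments resolve the conflicts.

Let $A\ge2$ and $C_1$ be the absolute constants of Lemma 4 below. Choose $\eta\le1/(2A)$ with $1/\eta$ an integer, and set
$$m=\Big\lfloor\Big(\frac{\eta^2N}{C_1\log N}\Big)^{1/3}\Big\rfloor,\qquad M=\frac N{m^3},\qquad n=\Big\lceil\frac{3(AM)^{1/3}}\eta\Big\rceil,$$
$$g=5a,\qquad H=3ng,\qquad h=\eta H,\qquad \ell=mh.$$
For fixed $\eta$ and large $N$, we have $m\ge1$, $M\ge C_1\eta^{-2}\log N$, $n^3=O(\log N)$ and $H=O(a(\log N)^{1/3})$.

### 5.1 Reference paths

The reference point $y_i(t)$ starts at $p_i=x_i(0)/(4A)$ and undergoes three deformations.

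*Warping.* Let $\xi_z$, $z\in\mathbb Z^3$, be independent and uniform on $[-\ell,\ell)^3$. Define
$$U(p)=\sum_z\chi\Big(\frac p{60\ell}-z\Big)\xi_z,\qquad \chi(p)=\min\{1,(2-2\|p\|_\infty)_+\}.$$
At most eight terms are nonzero at any point. Hence $\|U\|_\infty\le8\ell$, and $U$ has Lipschitz constant at most $16\sqrt3/60<1/2$. The reference point follows $p_i+tU(p_i)$ to $\tilde p_i=p_i+U(p_i)$.

*Folding.* Let $\psi$ be the triangle wave of period $2\ell$ with $\psi(y)=y$ on $[-\ell/2,\ell/2]$ and $\psi(y)=\ell-y$ on $[\ell/2,3\ell/2]$. Let $[y]_t$ be the point of $[-t,t]$ nearest to $y$. Apply
$$\psi_t(y)=\psi([y]_t)+y-[y]_t,\qquad 0\le t\le D+8\ell,$$
to each coordinate of $\tilde p_i$. This map is 1-Lipschitz in $y$ and 2-Lipschitz in $t$. It starts at the identity and brings all reference points into $Q=[-\ell/2,\ell/2]^3$.

*Rounding.* We deform $Q$ into a ball. It suffices to do this for $\ell=1$ and rescale. Choose an interior point $y_0$ near which $\Psi$ is smooth. After a reflection, $\det D\Psi(y_0)>0$. The maps
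$$\Psi_t(y)=\Psi(y_0)+\frac{\Psi(y_0+t(y-y_0))-\Psi(y_0)}t,\qquad0<t\le1,$$
have the bi-Lipschitz constants of $\Psi$. By smoothness near $y_0$, they are Lipschitz in $t$ down to their affine limit $\Psi_0$. Join the identity to $\Psi_0$ by a fixed smooth path of invertible affine maps, and then follow $\Psi_t$.

After a common rescaling of time, the reference points have speed at most one. They stop at a time $T_0=O(D+\ell)$.

**Lemma 4.** *There are absolute constants $A,C_1$ such that $|y_i(t)-y_j(t)|\le A|p_i-p_j|$ for all $t$. If the $p_i$ are at least $4h$ apart, then with probability at least $1-1/N$ the following also hold.*

*(i) At every time, every axis-parallel cube of side $h$ contains at most $AM$ reference points.*

*(ii) The final ball has a partition into $m^3$ pieces of volume $h^3$ and diameter at most $Ah$, each containing between $(1-\eta)M$ and $(1+\eta)M$ reference points.*

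*Proof.* The first claim follows by composing Lipschitz bounds.

Divide the torus $\mathbb R^3/2\ell\mathbb Z^3$ into $8m^3$ cubes of side $h$, aligned with the faces of $Q$. Some $\xi_z$ has coefficient one in $U(p_i)$, so $\tilde p_i$ is uniform on the torus. Each torus cube therefore receives $M/8$ points in expectation.

Group the agents by the block $60\ell(z+[0,1)^3)$ containing $p_i$. A warped block meets at most $40^3$ periodic copies of a given torus cube. The $\tilde p_i$ are at least $2h$ apart, so each copy holds at most one of them. Thus a block contributes at most $40^3$ points to the cube.

Block $z$ depends only on the vectors indexed by $z+\{0,1\}^3$, so blocks in the same class modulo 2 are independent. By Bernstein's inequality, the contribution of one class differs from its mean by more than $\eta M/64$ with probability at most $2e^{-c\eta^2M}$. Take a union bound over the eight classes and all cubes. For large $C_1$, with probability at least $1-1/N$, every torus cube receives between $(1-\eta)M/8$ and $(1+\eta)M/8$ points.

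Folding sends exactly eight torus cubes onto each of the $m^3$ cubes of $Q$, apart from boundaries, which are almost surely avoided. Rounding then gives (ii).

For (i), the points remain $2h$ apart during warping. The preimage under $\psi_t$ of an interval of length $h$ is covered, modulo $2\ell$, by four such intervals: two for the folded part and one for each outer branch. So during folding, the preimage of a cube of side $h$ meets boundedly many torus cubes. During rounding, its preimage in $Q$ has diameter $O(h)$. $\square$

### 5.2 Local problems

Divide space into *cells* $H(c+[0,1)^3)$, $c\in\mathbb Z^3$. Recall that $o=(\frac12,\frac12,\frac12)$. The *slots* of a cell are the $n^3$ points of $g(\mathbb Z^3+o)$ in its central cube of side $H/3$. Let $c_i(j)$ index the cell containing $y_i(jH)$. Then $c_i(j+1)-c_i(j)\in\{-1,0,1\}^3$.

To *reassign* to a set of targets, the agents of a cell exchange their positions once. They choose distinct targets in that cell which minimize the sum of squared displacements, breaking ties lexicographically. Put
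$$M'=(1+\eta)M(1/\eta+2A)^3,\qquad q=\lceil(M'/4)^{1/3}\rceil\le n,\qquad \zeta=(1+\eta)\sqrt2\,qa/H<1.$$

**Algorithm 1** (for agent $i$). Every move has constant velocity, and starts and ends simultaneously for all agents.

1. Move to $p_i$, and then to the first slot of the cell containing $p_i$.
2. For $0\le j<\lceil T_0/H\rceil$ and each axis $\alpha=1,2,3$, let $\varsigma_i$ be coordinate $\alpha$ of $c_i(j+1)-c_i(j)$. Let $\beta$ be the next axis in cyclic order.
   - (a) Move by $\varsigma_i g/3$ along axis $\beta$.
   - (b) Move by $\varsigma_iH$ along axis $\alpha$.
   - (c) Reassign to the slots.
3. Reassign to the lattice $\frac H{2q}(\mathbb F+o)$, which has $4q^3$ points per cell.
4. Move from the current position $x_i$ to $\zeta x_i$.

## 6. Properties of the Distributed Solution

**Theorem 2** (Distributed near-global maximization). *Let Assumptions 1–3 hold and $\varepsilon\in(0,1)$. There are $\eta$ and $C$, depending on $\varepsilon$ and $\theta$, such that, if*
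$$d_0\ge Ca(\log N)^{1/3}\qquad\text{and}\qquad N\ge C(r/a)^3,$$
*then Algorithm 1 has the following properties with probability at least $1-1/N$.*

- ***(C1)*** *Every local problem is solvable and involves $O(\log N)$ mutual neighbors. Every configuration is feasible.*
- ***(C2)*** *No distance exceeds its initial value, so $L(x(k))\succeq L(x(0))$ for all $k$.*
- ***(C3)*** *The algorithm stops after $O(D/s)$ steps with $\lambda_2\ge(1-\varepsilon)\lambda^*$.*
- ***(C4)*** *If two scalars, computed from the whole formation, are broadcast at each step, the same final configuration is reached in $O(rD^2/(a^2s))$ steps. Property (C1) is retained, and $\lambda_2(x(k+1))\ge\lambda_2(x(k))$ for all $k$.*

*Proof.* Choose $C$ so that $d_0\ge24AH$, $3H\le\eta r$ and $N>n^3$. The $p_i$ are then at least $6H$ apart. We work on the event of Lemma 4.

*Step 1: solvability.* During round $j$, agent $i$ stays in the $3\times3\times3$ block of cells around $c_i(j)$. The agents present in one cell thus have their points $y_i(jH)$ in a cube of side $3H$. There are at most $27AM/\eta^3\le n^3$ of them, so the slots suffice.

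After the last round, every agent is in the cell of its final reference point. The pieces of Lemma 4(ii) that meet a cell lie in a cube of side $H+2Ah$. The cell therefore holds at most $M'\le4q^3$ agents.

*Step 2: separation.* In line 1, distances are at least $6H-2\sqrt3H$. In move (a), they are at least $g/3$. In move (b), agents with equal $\varsigma_i$ keep their distance. Agents with different $\varsigma_i$ differ by at least $g/3$ in coordinate $\beta$.

Consider two agents in the same reassignment, with initial difference $X$ and target difference $Y$. Swapping their targets cannot reduce the cost, so $X^\top Y\ge0$. As in [14],
$$|(1-t)X+tY|^2\ge\tfrac12\min(|X|^2,|Y|^2)\ge g^2/18>a^2.$$
Agents in different cells stay at least $3g/4$ from the cell walls during a reassignment, because both ends of each segment do. Line 4 reduces the lattice spacing to $(1+\eta)a$. Thus all distances always exceed $a$.

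*Step 3: connectivity.* Between the two contractions, all agents are within $4H$ of their reference points at a common time $jH$. Hence
$$|x_i-x_l|\le\tfrac14|x_i(0)-x_l(0)|+8H\le|x_i(0)-x_l(0)|.$$
The contractions only shorten distances. This proves (C2), and with it feasibility.

Whenever positions are exchanged, all agents lie in central cubes. Distances within a cell are then at most $H/\sqrt3$, and distances between cells are at least $2H/3$. At least two cells are occupied and the graph is connected, so some pair in different cells is within range. All pairs in a common cell are therefore within range. This proves (C1).

*Step 4: value and time.* Scale the partition of Lemma 4(ii) by $\zeta$, and divide each piece equally among the agents whose reference points it contained. Each part lies within $3H\le\eta r$ of its agent. Since $4q^3=(1+O(\eta))M/\eta^3$, its volume is
$$(1+O(\eta))\frac{\zeta^3h^3}M=(1+O(\eta))\frac{a^3}{\sqrt2}=\frac{1+O(\eta)}\varrho.$$
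Proposition 1 applies for small $\eta$.

Each round has duration $O(H)$. Also $\ell\le N^{1/3}d_0\le4D$, by a volume comparison for the initial configuration. The total duration is $O(D)$, which proves (C3).

*Step 5: monotonicity.* Apply Lemma 1 with $T,D'=O(D)$. Broadcast the plan time $t$ and the dilation $\sigma$, including all exchange times among the samples. Each agent keeps track of its undilated position $x_i(t)$ and occupies $\sigma x_i(t)$. The argument about range in Step 3 holds for every connected dilation, so the exchanges still use one hop. This proves (C4). $\square$

**Remark 2.** The time in (C3) is optimal in order, in the worst case, for agents that travel $O(s)$ per step. By (F3), a feasible configuration with $\lambda_2\ge c\Lambda$ has root-mean-square radius $O(R)$. An evenly spaced line of half-length $D$ has root-mean-square radius of order $D\gg R$. From this start, any controller needs $\Omega(D/s)$ steps.

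## 7. The Need for Initial Clearance

**Proposition 2.** *Let $a<r\le5a/4$, with $\varphi=1$ on $[0,a/r]$ and $\varphi<1$ beyond. Let $N\ge8$ be a cube. Then $\lambda^*\ge cN^{-2/3}$. However, there is a feasible start from which every feasible motion with $\lambda_2\ge\gamma_0$ and steps at most $a/400$ satisfies $\lambda_2\le CN^{-2}$ forever.*

*Proof.* A cubic grid with spacing slightly above $a$ gives the bound on $\lambda^*$.

Let $x^\circ$ be the tetrahelix of edge $a$, in which any four consecutive points form a regular tetrahedron. Its axial coordinate advances by $a/\sqrt{10}$ per index. Its links are therefore exactly the pairs with $|i-j|\le3$. Testing with $f_i=i$ gives $\gamma^\circ:=\lambda_2(x^\circ)\le CN^{-2}$.

On the differences $f_{i+1}-f_i$, the Laplacian acts by a matrix with eigenvalues $\lambda_2,\dots,\lambda_N$. Its off-diagonal entry $(i,l)$ is $-1$ if $i<l\le i+3\le N-1$ or $1\le i-3\le l<i$, and zero otherwise. This matrix is irreducible for $N\ge8$. By Perron–Frobenius, $x^\circ$ has a strictly increasing Fiedler vector.

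Let $\Delta(x)$ be the distance from $x$ to the congruent copies of $x^\circ$, in the norm $\max_i|x_i|$. If $\Delta(x)\le a/200$, there are no new links, since $4/\sqrt{10}-1/100>5/4$. Hence $\lambda_2(x)\le\gamma^\circ$.

Consider the configurations with all distances at least $a$ and $a/400\le\Delta\le a/200$. They form a compact set up to congruence. In each of them, some link of $x^\circ$ is longer than $a$. Otherwise each $x_{i+4}$ would be the mirror image of $x_i$ in the plane of the three points between them, and $x$ would be congruent to $x^\circ$. Testing with the increasing Fiedler vector gives $\lambda_2<\gamma^\circ$. By compactness, $\lambda_2\le\gamma'<\gamma^\circ$ on this set.

Start at $(1+\delta)x^\circ$, with $\delta>0$ so small that $\lambda_2>\gamma'$ and $\Delta<a/400$. The motion can neither enter the set nor step across it. $\square$

## 8. Conclusions

For large networks with constant initial clearance, feasibility and monotonicity of the true algebraic connectivity are compatible with near-global optimality. With clearance of order $(\log N)^{1/3}$, one-hop assignments and shared data reach the same value with high probability, and in linear time if stepwise monotonicity is not required.

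The constants are large and have not been optimized. Our monotone motions hold $\lambda_2$ constant while the formation is reshaped, collect the gain in a final contraction, and use non-local information. Two questions remain open: whether a fast local algorithm exists under constant clearance, and whether it can be monotone without a broadcast.

## Appendix A. Proof of Proposition 1

Fix a small $\eta$. For large $C$, we have $a\le\eta^2r$, and $r/R$ is as small as we wish. In particular, assume $r\le\eta R$.

*Lower bound.* Ponce's inequality [11, Theorem 1.1] gives $t(\eta)>0$ with the following property. If $B$ is a ball of radius $R'$, $J\ge0$ is bounded, radial and supported in $B(0,t(\eta)R')$, and $u\in L^2(B)$ has mean $\bar u$, then
$$\iint_{B\times B}J(y-y')(u(y)-u(y'))^2\ge(1-\eta)\frac{\mu}{3R'^2}\int J(z)|z|^2dz\int_B(u-\bar u)^2. \tag{A.1}$$
It is stated there along an arbitrary sequence of radial mollifiers, here the normalizations of $J(z)|z|^2$. The uniform form follows by contradiction and scaling.

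For an $\eta$-packed configuration, $R'=(1+O(\eta))R$. Given $f$, put $u=f_i$ on $P_i$ and $J(z)=\varphi(|z|/r+2\eta)$. Then $w_{ij}\ge J(y-y')$ on $P_i\times P_j$, so
$$\sum_{i<j}w_{ij}(f_i-f_j)^2\ge\frac{\varrho^2}{2(1+\eta)^2}\iint J(y-y')(u(y)-u(y'))^2.$$
Moreover,
$$\operatorname{Var}f\le\frac{\varrho}{1-\eta}\int_B(u-\bar u)^2,\qquad \int J(z)|z|^2dz\ge r^5(m_\varphi-C\eta).$$
With (A.1), these give $\lambda_2\ge(1-C\eta)\Lambda$.

*Upper bound.* Hales's theorem [10] states that a set with pairwise distances at least $a$ has density at most $\varrho$. By periodic repetition, a cube of side $a/\eta$ contains at most $\varrho(a/\eta+a)^3$ such points.

Let $x$ be feasible. Spread a unit mass uniformly over the cube of side $a/\eta$ centered at each $x_i$. No mass moves farther than $\eta r$. The resulting density has integral $N$ and is at most $\varrho_+=(1+\eta)^3\varrho$.

Let $j_1$ be the spherical Bessel function, and put
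$$G(y)=j_1\big(\sqrt\mu\min(|y|,1)\big)\,y/|y|.$$
Weinberger [9] shows that $|G|^2$ is radially non-decreasing, that $\|DG\|_F^2$ is radially non-increasing, and that their means over the unit ball are $\beta_0$ and $\mu\beta_0$ for some $\beta_0>0$. Both $G$ and $DG$ are bounded and Lipschitz, since $j_1'(\sqrt\mu)=0$.

The field $G$ is the gradient of a coercive radial function $\Phi$. Minimizing $\sum_i\Phi((x_i-p)/R)$ over $p$, we can choose the origin so that $\sum_iG(x_i/R)=0$. Test (1) with the three components of $G$:
$$\lambda_2(x)\sum_i|G(x_i/R)|^2\le\frac12\sum_{i,j}w_{ij}|G(x_j/R)-G(x_i/R)|^2. \tag{A.2}$$

For $y\in B(x_j,\eta r)$ and $z=(y-x_i)/r$, Taylor's formula bounds the $(i,j)$ term by
$$\frac{r^2}{R^2}\,\varphi\big((|z|-\eta)_+\big)\big(|DG(x_i/R)z|^2+C\eta\big).$$
Integrating against the spread mass shows that the sum over $j$ is at most
$$\frac{\varrho r^5}{R^2}\Big(\frac{m_\varphi}3\|DG(x_i/R)\|_F^2+C\eta\Big).$$

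Among densities of mass $N$ bounded by $\varrho_+$, the density $\varrho_+\mathbf 1_{B(0,R/(1+\eta))}$ maximizes the integral of any radially non-increasing function. Apply this to $\|DG(\cdot/R)\|_F^2$ and $-|G(\cdot/R)|^2$. With the Lipschitz bounds, we obtain
$$\sum_i\|DG(x_i/R)\|_F^2\le N(\mu\beta_0+C\eta),\qquad \sum_i|G(x_i/R)|^2\ge N(\beta_0-C\eta).$$
Substitution in (A.2) gives $\lambda_2(x)\le(1+C\eta)\Lambda$. Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. $\square$

## Appendix B. Proof of Lemma 2

All constants here are absolute. We smooth a function on the placement at a scale proportional to the depth inside the occupied region, as in Whitney's extension method. We then test $\mathcal G_0$ with the values at the virtual positions.

Let $\delta(p)$ be the distance from $p$ to the nearest unoccupied site, and put $\delta_i=\delta(y_i)$. The function $\delta$ is 1-Lipschitz and at most $CN^{1/3}$. Neither moving an agent to a free site nor swapping two agents improves the placement. Thus
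$$|z_i-y_i|\le\delta_i,\qquad (z_i-z_j)^\top(y_i-y_j)\ge0. \tag{B.1}$$

Given $f\in\mathbb R^N$, define
$$\omega(p)=\max\{b,\delta(p)/6\},\qquad \kappa_j(p)=\Big(1-\frac{|p-z_j|^2}{\omega(p)^2}\Big)_+^2,$$
$$W=\sum_j\kappa_j,\qquad \nu=\frac{b^3W}{\omega^3},\qquad F=\frac1W\sum_j\kappa_jf_j\quad\text{where }W>0.$$
Note that $\kappa_j(p)\ge1/2$ when $|p-z_j|\le\omega(p)/2$. Also define
$$e_j=\sum_{l:\,|z_l-z_j|\le2b}(f_j-f_l)^2,\qquad E=\sum_je_j,\qquad E(p)=\sum_{j:\,|z_j-p|\le3\omega(p)}e_j.$$
We must show that $\operatorname{Var}f\le CE/(K\gamma_0)$.

*Step 1: lower bounds on the weights.* Let $S_i=B(y_i,\delta_i+2r)$, and call $i$ *deep* if $\delta_i\ge b/100$. Then
$$W(p)\ge c\,\omega(p)^3\quad\text{if }\omega(p)>b,\text{ or if }\operatorname{dist}(p,S_i)\le b/100\text{ for a deep }i. \tag{B.2}$$
Indeed, in either case $B(p,\omega(p)/2)$ contains an open ball of radius $\omega(p)/100$ all of whose sites are occupied.

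We claim that, on $S_i$,
$$\nu\ge c\max(\deg_i,K\gamma_0),\qquad\text{and}\qquad \nu\ge cb^3\ \text{ if $i$ is deep}. \tag{B.3}$$
For deep $i$, this follows from (B.2) and (2). Otherwise $\omega=b$ on $S_i$. An agent $j$ within $K/20$ hops of $i$ in $\mathcal G_0$ has $|y_j-y_i|\le b/10$ and $\delta_j\le0.11b$. So $|z_j-p|\le b/2$ for all $p\in S_i$.

These agents include all neighbors of $i$. Either they are all $N\ge K\gamma_0$ agents, or a shortest path of $\lfloor K/20\rfloor$ edges starts at $i$. In the latter case, the closed neighborhoods of every third vertex of that path are disjoint. By (2), there are then at least $cK\gamma_0$ such agents. This proves (B.3).

*Step 2: a gradient bound.* With $\omega=\omega(p)$, we have
$$\sum_{z_j,z_l\in B(p,\omega)}(f_j-f_l)^2\le C(\omega/b)^5E(p). \tag{B.4}$$
This is immediate if $\omega=b$. If $\omega>b$, it holds even with $B(p,3\omega/2)$ on the left.

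To prove this, tile space by half-open cubes of even integer side between $b/20$ and $b/10$. The smallest box of tiles containing $B(p,3\omega/2)$ lies in $B(p,3\omega)$, where all sites are occupied. Sites in equal or adjacent tiles are within $2b$. Hence the variances within tiles sum to at most $CE(p)/b^3$, and the squared differences of adjacent tile means sum to at most $CE(p)/b^6$. The grid of tiles has algebraic connectivity at least $c(b/\omega)^2$. The variance on the box is therefore at most $C\omega^2E(p)/b^5$. Multiplying by twice the number of sites gives (B.4).

The function $\delta$ has one-sided directional derivatives everywhere, and gradient bounds below refer to these. We have $|\nabla\kappa_j|^2\le C\kappa_j/\omega^2$ and
$$\nabla F=W^{-2}\sum_{j,l}\kappa_l(f_j-f_l)\nabla\kappa_j.$$
Cauchy–Schwarz, $\kappa_l^2\le\kappa_l$ and (B.4) give
$$\nu(p)|\nabla F(p)|^2\le\frac{CE(p)}{b^2W(p)}. \tag{B.5}$$

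*Step 3: summation.* Consider points $p_i\in S_i$ chosen in one of two ways:

- (a) arbitrary points $p_i\in B(y_i,2r)$;
- (b) $p_i=(1-t)y_i+tz_i$, with a common $t\in[0,1]$.

We claim that, for every $p$,
$$\#\{i:|p_i-p|\le\omega(p)/100\}\le CW(p). \tag{B.6}$$

First, this count is at most $C\omega(p)^3$. In case (a), and in case (b) with $t\le1/2$, we have $|p_i-y_i|\le\delta_i/2+2r$. Thus $\delta_i\le2\delta(p_i)+4r\le C\omega(p)$ for every counted $i$, and the distinct sites $z_i$ lie in $B(p,C\omega(p))$. In case (b) with $t\ge1/2$, (B.1) shows that the $p_i$ are at least $1/2$ apart.

By (B.2), this proves (B.6) if $\omega(p)>b$ or some counted agent is deep. Otherwise every counted agent has $|z_i-p|\le b/2$ and contributes at least $1/2$ to $W(p)$. So (B.6) holds in all cases.

Now fix $j$. If $|z_j-p_i|\le3\omega(p_i)$, then $\frac23\omega(z_j)\le\omega(p_i)\le2\omega(z_j)$. These $p_i$ split into boundedly many groups of diameter at most $\omega(z_j)/150$. By (B.6), the sum of $1/W(p_i)$ over each group is at most $C$. Summing (B.5) therefore yields
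$$\sum_i\nu(p_i)|\nabla F(p_i)|^2\le CE/b^2. \tag{B.7}$$

*Step 4: three variance terms.* Write
$$f_i=F(y_i)+\big(F(z_i)-F(y_i)\big)+\big(f_i-F(z_i)\big).$$

For the first term, use (1) at $x(0)$, admissibility, (B.3), and (B.7) in case (a):
$$\operatorname{Var}\big(F(y_i)\big)_i\le\frac{Cr^2}{\gamma_0}\sum_i\deg_i\sup_{B(y_i,2r)}|\nabla F|^2\le\frac{CE}{K^2\gamma_0}.$$

For the second term, we have $\delta_i^2/(b^2\nu)\le C/(K\gamma_0)$ on $S_i$. If $i$ is not deep, this follows from (B.3). If $i$ is deep, the left side is at most $CN^{2/3}/b^5\le C/(K^5\gamma_0)$ by (2). Integrate along the segments from $y_i$ to $z_i$ and use (B.7) in case (b):
$$\sum_i\big(F(z_i)-F(y_i)\big)^2\le\frac{CE}{K\gamma_0}.$$

For the third term, Jensen's inequality gives
$$\big(f_i-F(z_i)\big)^2\le\frac1{W(z_i)}\sum_{z_j\in B(z_i,\omega(z_i))}(f_i-f_j)^2.$$
By (B.3), the sites with $\omega(z_i)=b$ contribute at most $CE/(K\gamma_0)$.

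Among the remaining sites, choose a maximal family of centers $p$ with disjoint balls $B(p,\omega(p)/10)$. Since $\omega$ is $\frac16$-Lipschitz, each remaining ball $B(z_i,\omega(z_i))$ lies in some $B(p,3\omega(p)/2)$, and the balls $B(p,3\omega(p))$ have bounded overlap. By (B.2) and the enlarged form of (B.4), these sites contribute at most
$$C\sum_p\frac{\omega(p)^2E(p)}{b^5}\le\frac{CN^{2/3}E}{b^5}\le\frac{CE}{K^5\gamma_0}.$$

Adding the three terms gives $\operatorname{Var}f\le CE/(K\gamma_0)$. Since $E$ is twice the energy of $f$ in the $2b$-graph, $\Gamma_{2b}(Z)\ge cK\gamma_0$. $\square$
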